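# Zeroth-Order Extrapolation for Minimax Excess Risk Optimization: A Quasianalyticity Dichotomy for Convex and Polyak–Łojasiewicz Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax excess risk optimization (MERO) depends on the minimal risk $R_i^*$ of each of $m$ distributions. Existing algorithms obtain this number by training a model, which takes $\Omega(d)$ loss evaluations in dimension $d$. We determine when the number is cheaper than the model.

We work on a Euclidean ball, at fixed accuracy $\epsilon$ and with $d\to\infty$. The $j$-th derivatives of the loss are bounded by $A^jj!K_j$ for a log-convex sequence $K$. The risks are convex, or satisfy the Polyak–Łojasiewicz (PL) inequality with a minimizer in the ball. We prove that $R_i^*$ can be estimated to every fixed accuracy from $o(d)$ evaluations if and only if $K$ satisfies the Denjoy–Carleman condition for quasianalyticity.

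Under this condition, a zeroth-order extrapolation (ZO-EX) algorithm uses $O(d^{1-c})$ evaluations for some $c=c(\epsilon)>0$. An $\epsilon$-stationary point of MERO, or an $\epsilon$-minimizer for convex risks, then costs $O(d+md^{1-c})$. If the condition fails, the two complexities are $\Theta(d)$ and $\Theta(md)$ for small $\epsilon$. For analytic losses with PL risks, which may be nonconvex, the best exponent $1-c$ is $1-\Theta(1/\ln(1/\epsilon))$.

## 1 Introduction

A model is often used on data that are not distributed like its training data. Group distributionally robust optimization addresses this by minimizing the largest of the risks $R_i(w)=\mathbb E_{z\sim\mathcal P_i}[\ell(w;z)]$, $i\in[m]$ (Sagawa et al., 2020). One noisy distribution can dominate that maximum, so Agarwal and Zhang (2022) proposed comparing each risk with its own minimum. This gives minimax excess risk optimization (MERO):

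$$\min_{w\in\mathcal W}\ \Phi(w):=\max_{i\in[m]}\,[R_i(w)-R_i^*],\qquad R_i^*=\min_{w\in\mathcal W}R_i(w),\qquad \mathcal W\subset\mathbb R^d. \tag{1}$$

The numbers $R_i^*$ are unknown. L. Zhang et al. (2024) estimate them by running one auxiliary descent method per distribution. Gu and Xu (2024) do the same using only loss values, and their bounds for convex risks amount to $O(md^2)$ evaluations at fixed accuracy. They close by asking how to estimate $R_i^*$ for nonconvex losses.

Any zeroth-order method that trains all $m$ auxiliary models needs $\Omega(md)$ evaluations. Indeed, $o(d)$ evaluations cannot lower even $\frac12\|w-v\|^2$ by a constant when the unit vector $v$ is unknown (Lemma 8). However, (1) uses only the minimal values. We ask whether these can be found with fewer evaluations than a single gradient requires.

The answer is decided by a classical condition from real analysis. Let $\mathcal W$ be a Euclidean ball, and let the $j$-th derivatives of the loss be bounded by $A^jj!K_j$, with $K$ log-convex. Let the risks be convex, or PL with a minimizer in $\mathcal W$. The Denjoy–Carleman condition is

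$$\sum_{j\ge0}\frac{K_j}{(j+1)K_{j+1}}=\infty. \tag{DC}$$

For fixed accuracy $\epsilon$ and large $d$, we prove the following.

1. **If (DC) holds**, each $R_i^*$ can be estimated from $O(d^{1-c})$ evaluations, where $c=c(\epsilon)>0$. MERO can be solved with $O(d+md^{1-c})$ evaluations (Theorems 4 and 5).
2. **If (DC) fails** and $\epsilon$ is small, the two complexities are $\Theta(d)$ and $\Theta(md)$ (Theorem 10).
3. **For analytic losses** ($K\equiv1$) **with PL risks**, the largest possible $c(\epsilon)$ is of order $1/\ln(1/\epsilon)$ as $\epsilon\to0$, for both problems (Theorems 7 and 11).

Solving MERO means finding an approximate stationary point of $\Phi$. For convex risks such a point is an approximate minimizer. Our algorithms evaluate each random sample at no more than two points. The lower bounds hold even for noiseless, strongly convex losses. The constants depend on $\epsilon$ and are large, so these are results about oracle complexity, and we make no claim of practical efficiency.

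The algorithm exploits the high dimension. A gradient estimate built from $r\ll d$ directions is mostly noise, so it supports only steps of size about $\sqrt{r/d}$. Such steps make almost no progress. But their noise is nearly isotropic, and its effect on the risk concentrates to within $d^{-1/2}$. We can therefore measure the tiny progress accurately enough to recover its Taylor coefficients in the step size. Quasianalyticity lets us extrapolate to a full-size step.

### 1.1 Related Works

Duchi et al. (2015), Nesterov and Spokoiny (2017) and Shamir (2017) developed two-point methods for convex optimization. Kerger (2026) and H. Zhang et al. (2026) proved near-optimal lower bounds for exact function values. These works concern finding a good point. For MERO, L. Zhang et al. (2024, Remark 5) note the cost of the auxiliary models and suggest using one shared reference model, which changes the objective. We keep the objective (1).

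The closest result in spirit is due to Kong and Valiant (2018). For linear regression with a well-conditioned covariance, they estimate the optimal risk from a number of examples that scales as $d^{1-\Theta(1/\ln(1/\epsilon))}$. Each of their examples reveals a vector in $\mathbb R^d$, and their estimator uses the algebra of the regression model. Hayashi and Yoshida (2016) estimate the minimum of a quadratic by sampling its coefficients. In our setting the loss is a black box, each evaluation reveals one number, and the risk may be nonconvex. To our knowledge, quasianalyticity has not previously been linked to the dimension dependence of zeroth-order methods.

Several tools are borrowed. Recovering a distant value from a few Taylor coefficients by a conformal map is the idea of Barvinok's (2016) interpolation method. Bach (2021) studies extrapolation in algorithmic parameters. Lemma 6 contains a dimension-free complex version of the fact that PL implies the Morse–Bott property (Rebjock and Boumal, 2025). The outer loop for MERO follows Davis and Drusvyatskiy (2019). The lower bounds use rotation invariance to remove adaptivity, as in Sun et al. (2021), and a spiked tensor (Richard and Montanari, 2014).

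## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of a multilinear map. For real symmetric forms, the latter is attained with all arguments equal (Banach's theorem). The set $\mathbb B(\rho)$ is the closed ball of radius $\rho$ about $0$, and $\operatorname{Proj}_\rho$ is the projection onto it. We put $t\wedge N=\min\{t,N\}$ and $v_{1:k}=(v_1,\dots,v_k)$. When only one distribution is involved, we drop the index $i$.

A *constant* does not depend on $d$, $m$ or the instance. Unless stated otherwise, it may depend on the accuracy and on the parameters $K,A,D,\mu$ below. The letter $C$ and the symbols $O,\Omega,\Theta$ refer to such constants. All bounds hold for every $m\ge1$ and every $d$ larger than a constant.

### 2.2 Problem Classes

Fix $A\ge1$, $D\ge2$, $0<\mu\le1/2$, and a positive log-convex sequence $K$ with $K_0=K_1=1$. Such a sequence is nondecreasing. Let $\mathcal W=\mathbb B(D)$.

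**Assumption 1.** For every $z$, the loss $\ell(\cdot;z)$ is smooth on $\mathbb R^d$, with $|\ell(0;z)|\le A$, $\|\nabla\ell(0;z)\|\le A$, and
$$\|\nabla^j\ell(w;z)\|\le A^jj!K_j\qquad\text{for all }w\in\mathbb R^d,\ j\ge2.$$

**Assumption 2.** One of the following holds, and the algorithm knows which.

- (a) Each $R_i$ has a global minimizer in $\mathcal W$ and satisfies $\|\nabla R_i\|^2\ge2\mu(R_i-R_i^*)$ on $\mathbb R^d$.
- (b) Each $R_i$ is convex on $\mathbb R^d$.

Gradients are then Lipschitz with constant $L=2A^2K_2\ge2$, and bounded on $\mathcal W$ by $G=A+LD$.

With bounded data, the squared loss, the logistic loss and $(y-\tanh\langle x,w\rangle)^2$ satisfy Assumption 1 with $K\equiv1$. If $K_{j+1}/K_j=\ln^a(e+j)$ with $a\ge0$, then (DC) holds exactly when $a\le1$.

For $w\in\mathcal W$, define
$$\operatorname{prox}(w)=\operatorname*{argmin}_{u\in\mathcal W}\{\Phi(u)+L\|u-w\|^2\}.$$
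We call $w$ *$\epsilon$-stationary* if $\|w-\operatorname{prox}(w)\|\le\epsilon$. For convex risks, the optimality condition for $\operatorname{prox}(w)$ gives
$$\Phi(w)-\min_{\mathcal W}\Phi\le(G+4LD)\,\|w-\operatorname{prox}(w)\|. \tag{2}$$

An algorithm may repeatedly choose $i$, draw a fresh hidden sample $z\sim\mathcal P_i$, and evaluate $\ell(\cdot;z)$ at one or two points of $\mathbb R^d$. Consider randomized algorithms that succeed with probability at least $3/4$ on every instance. We study the least worst-case number of evaluations for two tasks:

- $\mathsf V(d,\epsilon)$, for estimating one minimal risk to within $\epsilon$;
- $\mathsf M(m,d,\epsilon)$, for finding an $\epsilon$-stationary point of (1).

We use two classical facts (Hörmander, 1990, Theorems 1.3.8 and 1.3.5).

**Fact A (Denjoy–Carleman).** Let $(M_n)$ be positive and log-convex, with $\sum_nM_n/M_{n+1}=\infty$. Suppose that $|g^{(n)}|\le C^{n+1}M_n$ on $[0,1]$ and $g^{(n)}(0)=0$ for all $n\ge0$. Then $g=0$.

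**Fact B.** If $a_0\ge a_1\ge\dots>0$ and $a=\sum_ja_j<\infty$, there is a smooth $g\ge0$ supported in $[0,a]$ with $\int g=1$ and $|g^{(j)}|\le2^j/(a_0\cdots a_j)$ for all $j$.

### 2.3 Zeroth-Order Gradient Estimator

Set $\nu=d^{-3}$. Given independent $z_j\sim\mathcal P$ and $u_j\sim\mathcal N(0,I)$, let
$$Y_j=\frac{\ell(w+\nu u_j;z_j)-\ell(w;z_j)}{\nu},\qquad \hat g=\frac1r\sum_{j=1}^rY_ju_j. \tag{3}$$
Smoothness gives $|Y_j-\langle\nabla\ell(w;z_j),u_j\rangle|\le L\nu\|u_j\|^2/2$. Also $\mathbb E[\langle g,u_j\rangle^2\|u_j\|^2]=(d+2)\|g\|^2$ for fixed $g$. Hence
$$\mathbb E\|\hat g-\nabla R(w)\|^2\le\frac{2(d+2)(A+L\|w\|)^2}{r}+Cd^{-3}. \tag{4}$$

## 3 Zeroth-Order Extrapolation Algorithm

### 3.1 ZO-EX for Quasianalytic MERO

We embed gradient descent in a family of recursions indexed by a scale $s$. Fix integers $T\ge N\ge1$ and a number $B\ge1$. Let
$$\eta_t(s)=\frac sL\quad(t<N),\qquad \eta_t(s)=\frac{s}{B(1-s)}\quad(N\le t<T).$$
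For perturbations $\xi=(\xi_0,\dots,\xi_{T-1})$, define $x_t=x_t(s,\xi)$ by
$$x_0=0,\qquad x_{t+1}=x_{t\wedge N}-\eta_t(s)\nabla R(x_t)+\xi_t, \tag{5}$$
and put $\psi(s)=R(x_T(s,0))$. If $T=N$, then $\psi(1)$ is the risk after $N$ steps of gradient descent with step size $1/L$. The additional $T-N$ steps are needed only in Section 3.2.

For $s\in[0,1/2]$ we have $\eta_t(s)\le2s\le1$. Whenever all $\eta_t\le1$ and $\|\xi_t\|\le2$, the iterates stay in $\mathbb B(\Delta)$, where $\Delta=(A+2)(1+L)^T$. On that ball, the loss gradients are bounded by $G_1=A+L\Delta$.

We simulate (5) using (3), adding just enough Gaussian noise to bring the total noise to a prescribed level $\sigma\in(0,1]$. Start at $w_0=0$. In step $t$, compute $Y_1,\dots,Y_r$ at $w_t$, draw a further $u_0\sim\mathcal N(0,I)$, and set
$$a_j=-\frac{\eta_t(s)Y_j}{r},\qquad a_0=\Big(\frac{\sigma^2}{d}-\sum_{j=1}^ra_j^2\Big)_+^{1/2},\qquad w_{t+1}=\operatorname{Proj}_\Delta\Big(w_{t\wedge N}+\sum_{j=0}^ra_ju_j\Big). \tag{6}$$

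**Algorithm 1 (ZO-EX).** The inputs are $N,T,B,\sigma$, an integer $p\ge2$, a number $\Lambda\ge1$, and weights $c_0,\dots,c_p$.

1. Set $r=\lceil\Lambda d^{1-1/p}\rceil$ and $h=\frac{\sigma}{4pG_1}\sqrt{r/d}$.
2. For $k=0,\dots,p$, run (6) independently with $s=kh$. Call the last iterate $w^{(k)}$.
3. For $k=1,\dots,p$, let $U_k$ be the average of $\ell(w^{(k)};z)-\ell(w^{(0)};z)$ over $r$ fresh samples.
4. Let $\hat\psi_0$ be the average of $\ell(0;z)$ over $r$ fresh samples. For $1\le n\le p$, let
$$\hat\psi_n=h^{-n}\sum_{k=1}^n(-1)^{n-k}\binom nkU_k.$$
5. Return $\sum_{n=0}^pc_n\hat\psi_n$.

With constant inputs, the algorithm makes $O(d^{1-1/p})$ evaluations.

#### 3.1.1 Technical Preparation

In this subsection, $C$ may depend on $K,A,N,T,B,p$, but not on $\sigma$ or $\Lambda$.

**Lemma 1.** Suppose Assumption 1 holds, $\sqrt d\le r\le d$, and $0\le s\le\frac{\sigma}{4G_1}\sqrt{r/d}$. On an enlarged probability space there are independent $\zeta_t\sim\mathcal N(0,I/d)$ such that, with $\xi_t=\sigma\operatorname{Proj}_2(\zeta_t)$,
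$$\mathbb E\|w_T-x_T(s,\xi)\|^2\le C/d.$$

*Proof.* Fix a step $t$, condition on the past, and write $\eta=\eta_t(s)$. Then $\eta^2G_1^2\le\sigma^2r/(4d)$.

Write $g_j=\nabla\ell(w_t;z_j)=\|g_j\|e_j$ with $\|e_j\|=1$. Let $\alpha_j=\langle e_j,u_j\rangle$, draw fresh standard normal variables $\alpha_j'$, and put
$$u_j'=u_j+(\alpha_j'-\alpha_j)e_j.$$
Given all $z_j$ and $\alpha_j$, the vectors $u_0,u_1',\dots,u_r'$ are independent standard Gaussians.

Let $\bar a_j=-\eta\|g_j\|\alpha_j/r$ for $j\ge1$, and define $\bar a_0$ from these as in (6). They are the coefficients obtained from exact directional derivatives. Set
$$\omega=\Big(d\sum_{j=0}^r\bar a_j^2\Big)^{1/2},\qquad \zeta_t=\frac1\omega\Big(\bar a_0u_0+\sum_{j=1}^r\bar a_ju_j'\Big).$$
Given the past and all $z_j,\alpha_j$, the vector $\zeta_t$ has law $\mathcal N(0,I/d)$. In particular, the $\zeta_t$ are independent. We have the identity
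$$\sum_{j=0}^r\bar a_ju_j=\omega\zeta_t-\frac\eta r\sum_{j=1}^r\alpha_j(\alpha_j-\alpha_j')g_j. \tag{7}$$

The factor $\alpha_j(\alpha_j-\alpha_j')$ is independent of $z_j$, with mean $1$ and second moment $4$. So the last term of (7), including its sign, has mean $-\eta\nabla R(w_t)$ and total variance at most $4\eta^2G_1^2/r\le1/d$.

Next, $\sigma\le\omega\le\sigma\max\{1,\|\alpha\|/(2\sqrt r)\}$. Gaussian concentration of $\|\alpha\|$ and $\|\zeta_t\|$ gives
$$\mathbb E\|\omega\zeta_t-\xi_t\|^2\le C(e^{-r/2}+e^{-d/2})\le C/d.$$

Finally, $|a_j-\bar a_j|\le L\nu\|u_j\|^2/(2r)$ for $j\ge1$, and $|a_0-\bar a_0|^2\le\sum_{j\ge1}|a_j^2-\bar a_j^2|$. Therefore
$$\mathbb E\Big\|\sum_{j=0}^r(a_j-\bar a_j)u_j\Big\|^2\le C(\nu d^2+\nu^2d^3)\le C/d.$$

Thus $\sum_ja_ju_j=-\eta\nabla R(w_t)+\xi_t+\mathrm{err}_t$, with $\mathbb E\|\mathrm{err}_t\|^2\le C/d$. Since $x_{t+1}\in\mathbb B(\Delta)$,
$$\|w_{t+1}-x_{t+1}\|\le\|w_{t\wedge N}-x_{t\wedge N}\|+L\|w_t-x_t\|+\|\mathrm{err}_t\|. \tag{8}$$
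Induction over the $T$ steps proves the lemma. ∎

**Lemma 2.** Suppose Assumption 1 holds. For any $N,T,B$, $p\ge2$ and $\delta>0$, there are constants $\sigma,\Lambda$ such that Algorithm 1 satisfies
$$\mathbb E|\hat\psi_n-\psi^{(n)}(0)|\le\delta\qquad(0\le n\le p).$$

*Proof.* Put $F_z(s,\xi)=\ell(x_T(s,\xi);z)$. By the chain rule and Assumption 1, its derivatives of order at most $p+1$ are bounded by $C$ on $[0,1/2]\times\mathbb B(2)^T$.

With $\xi$ distributed as in Lemma 1, define $\Psi_z(s)=\mathbb E_\xi F_z(s,\xi)$ and $\Psi=\mathbb E_z\Psi_z$. Since $\psi(s)=\mathbb E_zF_z(s,0)$ and $\|\xi_t\|\le2\sigma$,
$$|\Psi^{(n)}(s)-\psi^{(n)}(0)|\le C(s+\sigma)\qquad(n\le p). \tag{9}$$

For fixed $z$ and $s$, the quantity $F_z(s,\xi)$ is a $C$-Lipschitz function of $(\zeta_t)$. By the Gaussian Poincaré inequality, its variance is at most $C/d$. For large $d$, Lemma 1 applies to every run, so
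$$\mathbb E\big(\ell(w^{(k)};z)-\Psi_z(kh)\big)^2\le C/d\qquad\text{for every fixed }z.$$

The samples in step 3 are independent of the runs. Hence $U_k$ is within $C/\sqrt d$, in $L^2$, of an average of $r$ independent copies of $\Psi_z(kh)-\Psi_z(0)$. These copies are bounded by $Ch$, so their average has standard deviation at most $Ch/\sqrt r\le C/\sqrt d$. It follows that
$$\mathbb E\big|U_k-(\Psi(kh)-\Psi(0))\big|\le C/\sqrt d.$$

The $n$-th forward difference quotient of $\Psi$ at $0$ equals $\Psi^{(n)}(s)$ for some $s\in[0,nh]$, and $nh\le\sigma$. By (9), for $1\le n\le p$,
$$\mathbb E|\hat\psi_n-\psi^{(n)}(0)|\le C\sigma+Ch^{-p}d^{-1/2}\le C\sigma+C\sigma^{-p}\Lambda^{-p/2}.$$
Choose $\sigma$ small and then $\Lambda$ large. For $n=0$ the error is at most $A/\sqrt r$. ∎

#### 3.1.2 Complexity Analysis

We first show that ZO-EX predicts the outcome of gradient descent. This needs neither convexity nor the PL inequality.

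**Theorem 3.** Suppose Assumption 1 holds, and fix $N$ and $\epsilon>0$. Let $x_N$ be the result of $N$ steps of gradient descent on $R$ from $0$, with step size $1/L$. If (DC) holds, there is a constant $p$ such that Algorithm 1 estimates $R(x_N)$ with mean absolute error at most $\epsilon$, using $O(d^{1-1/p})$ evaluations. Without (DC), the same accuracy is attainable with $O(d)$ evaluations.

*Proof.* Take $T=N$ and put $J_n=K_{n+1}/K_2^n$. This sequence is log-convex and nondecreasing, with $J_0=J_1=1$. It satisfies (DC) if $K$ does.

The function $i\mapsto\ln J_{i+1}$ is convex and vanishes at $0$, so it is superadditive. For positive integers with $n_1+\dots+n_j=n$, this gives
$$J_jJ_{n_1}\cdots J_{n_j}\le J_n. \tag{10}$$

Call a curve $y$ on $[0,1]$ *tame* if $\|y^{(n)}\|\le C^{n+1}n!J_n$ for all $n\ge0$ and some constant $C$. On a ball of constant radius, both $F=R$ and $F=\nabla R$ satisfy $\|\nabla^jF\|\le C^{j+1}j!J_j$. Faà di Bruno's formula reads
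$$\frac{(F\circ y)^{(n)}}{n!}=\sum_{j=1}^n\ \sum_{\substack{n_1+\dots+n_j=n\\ n_1,\dots,n_j\ge1}}\frac{\nabla^jF(y)}{j!}\Big[\frac{y^{(n_1)}}{n_1!},\dots,\frac{y^{(n_j)}}{n_j!}\Big].$$
It has $2^{n-1}$ terms. If $y$ is tame, each is at most $C^{3n+1}J_n$ by (10), so $F\circ y$ is tame. Sums and multiplication by $s$ also preserve tameness. By induction on (5), $\psi$ is tame with some constant $C_0$.

Let $\mathcal X$ be the space of smooth functions on $[0,1]$ with finite norm
$$\|g\|_{\mathcal X}=\sup_{n\ge0}\frac{\|g^{(n)}\|_\infty}{C_0^{n+1}n!J_n}.$$
Let $\mathcal X_p$ be the subspace on which $g(0)=\dots=g^{(p)}(0)=0$. We claim that, for some $p\ge2$, the functional $g\mapsto g(1)$ has norm at most $\epsilon/2$ on $\mathcal X_p$.

Otherwise there are $g_p\in\mathcal X_p$ with $\|g_p\|_{\mathcal X}\le1$ and $|g_p(1)|>\epsilon/2$. By Arzelà–Ascoli, a subsequence converges uniformly with all derivatives. The limit lies in $\mathcal X$, vanishes to infinite order at $0$, and is nonzero at $1$. This contradicts Fact A.

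By Hahn–Banach, the restricted functional extends to $\mathcal X$ with norm at most $\epsilon/2$. The difference between $g\mapsto g(1)$ and this extension vanishes on $\mathcal X_p$, so it is a linear combination of $g(0),\dots,g^{(p)}(0)$. Thus there are constants $c_n$ with
$$\Big|g(1)-\sum_{n=0}^pc_ng^{(n)}(0)\Big|\le\frac\epsilon2\|g\|_{\mathcal X}\qquad(g\in\mathcal X).$$
Apply this to $\psi$, and use Lemma 2 with $\delta\sum_n|c_n|\le\epsilon/2$.

For the last assertion, run gradient descent with the estimator (3), with $r=\lceil\Lambda d\rceil$ and projection onto $\mathbb B(\Delta)$. Average $r$ losses at the final point. By (4) and the recursion (8), the mean error is at most $C(\Lambda^{-1/2}+d^{-1})$. ∎

**Theorem 4.** Suppose Assumptions 1 and 2 and (DC) hold. For every $\epsilon>0$ there is $c>0$ such that $R_i^*$ can be estimated with mean absolute error at most $\epsilon$ from $O(d^{1-c})$ evaluations. Consequently $\mathsf V(d,\epsilon)=O(d^{1-c})$ for some $c>0$. Without (DC), both bounds hold with $O(d)$.

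*Proof.* In case (a), the descent lemma and the PL inequality give
$$R(x_N)-R^*\le(1-\mu/L)^N\,\frac{A^2}{2\mu}.$$
Choose a large constant $N$ and apply Theorem 3.

In case (b), let
$$V(\lambda)=\inf_{w\in\mathbb R^d}\Big\{R(w)+\frac\lambda2(\|w\|^2-D^2)\Big\}.$$
We have $V(\lambda)\le R^*$ for $\lambda\ge0$, with equality at a Lagrange multiplier $\lambda^*\le G/D$. For $\lambda\ge\lambda^*$, we also have $V(\lambda)\ge R^*-(\lambda-\lambda^*)D^2/2$.

Hence the maximum of $V(j\epsilon/D^2)$ over integers $1\le j\le GD/\epsilon+1$ is within $\epsilon/2$ of $R^*$. Each of these constantly many objectives is strongly convex, and its loss satisfies Assumption 1 with a larger $A$. The argument for case (a) estimates each unconstrained minimum to any constant accuracy.

The bound on $\mathsf V$ follows from Markov's inequality with $\epsilon/4$ in place of $\epsilon$. ∎

Theorem 4 answers the question of Gu and Xu (2024) for quasianalytic losses with PL risks, using too few evaluations to find a minimizer.

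To solve MERO, we use median elimination (Even-Dar et al., 2006). Given $m$ distributions on $[0,1]$, it makes $O(m\delta^{-2}\ln(1/\beta))$ draws. With probability at least $1-\beta$, it returns one whose mean is within $\delta$ of the largest.

**Algorithm 2 (ZO-EX for MERO).** Start at $w_0=0$. For $t=0,\dots,S-1$:

1. Choose $i_t$ by median elimination. A draw for index $i$ is $\ell(w_t;z)-\hat R_i$, where $z\sim\mathcal P_i$ and $\hat R_i$ is a fresh estimate of $R_i^*$ clipped to $[-A-GD,A+GD]$.
2. Estimate $\nabla R_{i_t}(w_t)$ by $\hat g_t$, using (3) with $r=O(d)$.
3. Set $w_{t+1}=\operatorname{Proj}_D(w_t-\kappa\hat g_t)$.

Return a uniformly random one of $w_0,\dots,w_{S-1}$.

**Theorem 5.** Suppose Assumptions 1 and 2 hold. Let $0<\epsilon\le1$ and $\delta=\epsilon^2/(24(3+2D))$. If $n\ge1$ evaluations suffice to estimate each $R_i^*$ with mean absolute error at most $\delta$, then $\mathsf M(m,d,\epsilon)=O(d+mn)$.

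In particular, $\mathsf M=O(md)$ always, and $\mathsf M=O(d+md^{1-c})$ for some $c>0$ under (DC).

*Proof.* The draws in step 1 are bounded, and their means are within $\delta$ of $R_i(w_t)-R_i^*$. For constant $S$, each round can ensure the following with probability $1-1/(8S)$, using $O(d+mn)$ evaluations:
$$R_{i_t}(w_t)-R_{i_t}^*\ge\Phi(w_t)-3\delta,\qquad \|\hat g_t-\nabla R_{i_t}(w_t)\|\le\delta.$$
Assume that this holds in every round, which happens with probability at least $7/8$.

Put $\delta'=(3+2D)\delta=\epsilon^2/24$ and $\hat w_t=\operatorname{prox}(w_t)$. Smoothness of $R_{i_t}$ gives
$$\Phi(\hat w_t)\ge\Phi(w_t)-\delta'+\langle\hat g_t,\hat w_t-w_t\rangle-\frac L2\|\hat w_t-w_t\|^2.$$
Since $\Phi(\hat w_t)+L\|\hat w_t-w_t\|^2\le\Phi(w_t)$, we obtain
$$\langle\hat g_t,\hat w_t-w_t\rangle\le\delta'-\frac L2\|\hat w_t-w_t\|^2.$$

Let $e(w)=\min_{u\in\mathcal W}\{\Phi(u)+L\|u-w\|^2\}$. Taking $u=\hat w_t$ in the definition of $e(w_{t+1})$ gives
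$$e(w_{t+1})\le e(w_t)-L^2\kappa\|\hat w_t-w_t\|^2+2L\kappa\delta'+L\kappa^2(G+1)^2.$$
The function $e$ varies by at most $2GD$ on $\mathcal W$. Summing over $t$ yields
$$\frac1S\sum_{t<S}\|\hat w_t-w_t\|^2\le\frac{2GD}{L^2\kappa S}+\frac{2\delta'}L+\frac{\kappa(G+1)^2}{L}.$$
Choose a small constant $\kappa$ and then a large constant $S$, so that the right side is at most $\epsilon^2/8$. A random iterate is then $\epsilon$-stationary with probability at least $7/8$. The overall success probability exceeds $3/4$. The last assertions follow from Theorem 4. ∎

### 3.2 ZO-EX for Analytic MERO

The compactness argument gives no rate for $c(\epsilon)$. We now obtain the optimal order when $K\equiv1$ and the risks are PL.

We use a number $N$ of descent steps that does not depend on $\epsilon$, followed by a proximal step whose penalty vanishes at $s=1$. The last $T-N$ steps of (5) approximate that proximal step. The difficulty is that the minimizers need not be isolated, so the proximal problem degenerates at $s=1$.

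#### 3.2.1 Technical Preparation

In this subsection, all constants depend only on $A$ and $\mu$.

Complexifying a $j$-linear form increases its norm by a factor of at most $2^j$. The Taylor series of $R$ at real points therefore extend it holomorphically to the tube $\{\|\operatorname{Im}x\|<\rho_0\}$, where $\rho_0=1/(4A)$. On this tube $\|\nabla^2R\|\le L':=64A^2$.

We use the inverse function theorem in the following form. Let $E$ be holomorphic and bounded by $C$ on a ball of radius $\rho$ about $0$ in $\mathbb C^d$. Suppose $E(0)=0$ and $\|E'(0)^{-1}\|\le C$. Then $E$ has a holomorphic local inverse on a ball of radius $\rho'$, with $\|E^{-1}(y)\|\le C'\|y\|$, where $\rho'$ and $C'$ depend only on $\rho$ and $C$.

Indeed, Cauchy's estimates make $u\mapsto u-E'(0)^{-1}(E(u)-y)$ a contraction on a small ball. This construction preserves reality and holomorphic dependence on parameters.

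**Lemma 6.** Suppose Assumption 1 holds with $K\equiv1$, and Assumption 2(a) holds. There are constants $N,B,C$ and $\tau>0$ with the following property. On $\mathcal O=\{s\in\mathbb C:\operatorname{dist}(s,[0,1])<\tau\}$ there is a holomorphic function $\varphi$ such that $|\varphi|\le C$ and $\varphi(1)=R^*$. For every $p$, if $T=N+p$, then $\varphi^{(n)}(0)=\psi^{(n)}(0)$ for all $n\le p$.

*Proof.* We construct a holomorphic solution $x$ of the proximal equation
$$\nabla R(x)+\beta(x-y)=0. \tag{11}$$

*(1) Large $\beta$.* Put $G_0=A\sqrt{L/\mu}$. Let $\mathcal Y$ be the set of complex points at distance less than $\rho_0/2$ from $\{x\in\mathbb R^d:\|\nabla R(x)\|\le G_0\}$. Let $B_0=2(G_0+L'\rho_0)/\rho_0$.

For $y\in\mathcal Y$ and $|\lambda|<1/B_0$, the map $x\mapsto y-\lambda\nabla R(x)$ is a contraction of the closed ball of radius $\rho_0/2$ about $y$. Its unique fixed point $P_1(y,\lambda)$ is holomorphic and solves (11) with $\beta=1/\lambda$.

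*(2) The set of minimizers.* Fix a minimizer $x^*$ and let $H=\nabla^2R(x^*)$. Expanding the PL inequality along an eigenvector shows that each eigenvalue of $H$ is $0$ or at least $\mu$. Let $\Pi$ project onto the range of $H$, let $\Pi_0=I-\Pi$, and let $H^+$ be the pseudoinverse.

The map $x\mapsto\Pi_0x+\Pi\nabla R(x^*+x)$ has derivative $\Pi_0+H$ at $0$. So it has a local inverse $X$ on a ball of constant radius. With $\Gamma(u)=\nabla R(x^*+X(u))$, we have
$$\Pi_0X(u)=\Pi_0u,\qquad \Pi\Gamma(u)=\Pi u,\qquad X'(0)=\Pi_0+H^+,\qquad \Gamma'(0)=\Pi.$$

For small real $a\in\ker H$, put $q(a)=R(x^*+X(a))-R^*\ge0$. The first two identities give $\nabla q(a)=\Gamma(a)$. Hence $\|\nabla q\|^2\ge2\mu q$, $\nabla q(0)=0$ and $\nabla^2q(0)=0$.

By Cauchy's estimates, there is a constant $\rho_1>0$ such that $\|\Gamma'\|\le C$ and $\|\nabla^2q\|\le\mu/2$ within radius $2\rho_1$. If $\|a\|\le\rho_1$, the step $\frac2\mu\nabla q(a)$ has length at most $\rho_1$. The descent lemma then gives
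$$0\le q\Big(a-\frac2\mu\nabla q(a)\Big)\le q(a)-\frac1\mu\|\nabla q(a)\|^2\le-q(a).$$
Thus $q(a)=0$ and $\Gamma(a)=0$. By the identity theorem, $\Gamma$ also vanishes on the complexification of $\ker H$ within radius $\rho_1$.

*(3) Small $\beta$.* Let $|\beta|<2B_0$ and $\operatorname{Re}\beta>-\mu/2$. For $\|u\|<\rho_1/(2B_0)$, set
$$u_\beta=\Pi_0u+\beta\Pi u,\qquad E_\beta(u)=X(u_\beta)+\int_0^1\Gamma'(u_{t\beta})\Pi u\,dt.$$
Since $\Gamma(\Pi_0u)=0$, the integral equals $\Gamma(u_\beta)/\beta$ when $\beta\ne0$. The map $E_\beta$ is holomorphic and bounded, and $E_\beta'(0)=I+\beta H^+$ has an inverse of norm at most $2$.

There is therefore a constant $\rho_2>0$ such that, for $\|y-x^*\|<\rho_2$, we may define
$$P_2(y,\beta)=x^*+X(u_\beta),\qquad u=E_\beta^{-1}(y-x^*).$$
This function is holomorphic, solves (11), and satisfies $\|P_2-x^*\|\le C\|y-x^*\|$. For real $y$, part (2) gives $R(P_2(y,0))=R^*$.

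Shrink $\rho_2$ so that $y\in\mathcal Y$ and $\|P_2-y\|\le\rho_0/2$. Uniqueness in part (1) then gives $P_2(y,\beta)=P_1(y,1/\beta)$ whenever both are defined.

*(4) Joining the two solutions.* Let $y(s)=x_N(s,0)$. For real $s\in[0,1]$, the descent steps do not increase $R$. So, for every $N$,
$$\|\nabla R(y(s))\|^2\le2L(R(0)-R^*)\le G_0^2.$$
At $s=1$, the gradient at step $t$ has norm at most $G_0(1-\mu/L)^{t/2}$. Gradient descent thus converges to a minimizer $x^*$, and a constant $N$ ensures $\|y(1)-x^*\|\le\rho_2/2$.

Fix this $N$. By induction over the $N$ steps, for a small constant $\tau<1$ the map $y$ extends holomorphically to $\mathcal O$, is Lipschitz with a constant $C_1$, and takes values in $\mathcal Y$.

Choose $\tau_1\in(0,1/2)$ with $C_1\tau_1\le\rho_2/2$. Put $B=4B_0/\tau_1$ and $\beta(s)=B(1-s)/s$. If $s\in\mathcal O$ and $|\beta(s)|<2B_0$, then $|1-s|<\tau_1$, and hence $\|y(s)-x^*\|<\rho_2$. After shrinking $\tau$, such points also satisfy $\operatorname{Re}\beta(s)>-\mu/2$. Define
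$$\varphi(s)=\begin{cases}R\big(P_1(y(s),1/\beta(s))\big)&\text{if }|\beta(s)|>B_0\text{ or }s=0,\\ R\big(P_2(y(s),\beta(s))\big)&\text{if }|\beta(s)|<2B_0.\end{cases}$$
The two formulas agree on their overlap. So $\varphi$ is holomorphic and bounded by a constant on $\mathcal O$, and $\varphi(1)=R^*$.

Near $s=0$, the last $p$ steps of (5) iterate the contraction in part (1), whose contraction factor is $O(|s|)$. They start at distance $O(|s|)$ from its fixed point. Hence $\psi(s)-\varphi(s)=O(|s|^{p+1})$. ∎

#### 3.2.2 Complexity Analysis

**Theorem 7.** Suppose Assumption 1 holds with $K\equiv1$, and Assumption 2(a) holds. There is $c_*>0$, depending only on $A,D,\mu$, such that for every fixed $\epsilon\le1/2$,
$$\mathsf V(d,\epsilon)=O\big(d^{1-c_*/\ln(1/\epsilon)}\big),\qquad \mathsf M(m,d,\epsilon)=O\big(d+m\,d^{1-c_*/\ln(1/\epsilon)}\big).$$

*Proof.* Let $Q$ map the unit disc conformally onto $\mathcal O$, with $Q(0)=0$ and $Q(\varrho)=1$ for some $\varrho\in(0,1)$. It depends only on $A$ and $\mu$.

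The Taylor coefficients of $\varphi\circ Q$ are bounded by the constant $C$ of Lemma 6. Its Taylor polynomial of degree $p$, evaluated at $\varrho$, is therefore within $C\varrho^{p+1}/(1-\varrho)$ of $R^*$.

By Lemma 6, that value is a fixed linear combination of $\psi(0),\dots,\psi^{(p)}(0)$ when $T=N+p$. Use the real parts of its coefficients as the weights in Algorithm 1. By Lemma 2, mean absolute error $\delta\le1/2$ is attained with $p\le C_2\ln(1/\delta)$, where $C_2$ depends only on $A$ and $\mu$.

Take $\delta=\epsilon/4$ for $\mathsf V$, and take $\delta$ as in Theorem 5 for $\mathsf M$. ∎

## 4 Lower Bounds

In this section each $\mathcal P_i$ is a point mass, so an evaluation returns the exact risk. The instances are strongly convex and satisfy both parts of Assumption 2.

### 4.1 Technical Preparation

Call a random pair $(v,f)$ *invariant* if $\|v\|=1$ and $(O^{-1}v,f\circ O)$ has the same law as $(v,f)$ for every orthogonal matrix $O$. Let $\mathcal I_k(v,f)$ consist of $v_{1:k}$ and the restriction of $f$ to the first $k$ coordinate directions.

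**Lemma 8.** Let $(v,f)$ be invariant, and let an algorithm evaluate $f$ at most $k<d$ times. Its output has the law of a function of $\mathcal I_k(v,f)$ and an independent seed, and this function depends only on the algorithm.

If the output is a point $\hat w$, then $\mathbb E\|\hat w-v\|^2\ge1-(k+1)/d$. If $\hat w\in\mathcal W$, then also $\mathbb E\langle\hat w,v\rangle^2\le D^2(k+1)/d$.

*Proof.* Fix the seed and pad to exactly $k$ queries. Treat an output point as query $k+1$. Apply Gram–Schmidt to the queries, adding an arbitrary new direction when a query lies in the previous span.

We construct orthogonal matrices $O_j$ whose first $j$ columns are these directions, such that $(O_j^{-1}v,f\circ O_j)$ has the law of $(v,f)$. Start with $O_0=I$.

The data $\mathcal I_j(O_j^{-1}v,f\circ O_j)$ determine the first $j$ answers, and hence the next query. So we may take $O_{j+1}=O_jQ$, where $Q$ is a function of these data and fixes the first $j$ coordinate vectors. Conditionally on the data, the rotated pair is invariant under every such $Q$. Its law is therefore preserved, which proves the first assertion.

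The output lies in the span of the first $k+1$ directions. The projection of $v$ onto that span has mean squared norm $(k+1)/d$. Both inequalities follow. ∎

A *hard pair* with gap $\gamma\le1/8$ and budget $k<d$ consists of two invariant laws $\mathcal D_+$ and $\mathcal D_-$ on functions
$$f(w)=\tfrac12\|w-v\|^2+b(w)$$
with the following properties.

- **(H1)** $b(0)=0$, $\nabla b(0)=0$, $\|\nabla^2b\|\le1/2$, and $\|\nabla^jb\|\le j!K_j$ for $j\ge3$.
- **(H2)** Under $\mathcal D_\pm$, the minimum of $f$ is within $\gamma/8$ of $\pm\gamma$.
- **(H3)** The two laws of $\mathcal I_k$ have total variation distance at most $1/8$.

By (H1), $f$ is $\frac12$-strongly convex, has its minimizer in $\mathbb B(2)$, and satisfies Assumptions 1 and 2.

**Lemma 9.** Suppose a hard pair exists with constant gap $\gamma$ and budget $k$. If $(G+4LD)\epsilon\le\gamma/8$, then $\mathsf V(d,\epsilon)>k$ and $\mathsf M(m,d,\epsilon)=\Omega(d+mk)$.

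*Proof.* An estimate of the minimum to within $\epsilon$ identifies the sign. By Lemma 8 and (H3), $k$ evaluations cannot do this with probability $3/4$ under both laws.

For MERO, fix $i$. Draw $f_i\sim\mathcal D_-$ and draw all other risks independently from $\mathcal D_+$. By (H1), $|b(w)|\le\|w\|^2/4$. Together with (H2), this gives
$$\Phi(\gamma v_i)\le\max\Big\{\frac{(1-\gamma)^2}2+\frac{9\gamma}8,\ \frac{(1+\gamma)^2}2-\frac{7\gamma}8\Big\}+\frac{\gamma^2}4\le\frac12+\frac\gamma4.$$
On the other hand, every $w$ satisfies
$$\Phi(w)\ge f_i(w)-\min f_i\ge\frac12-\langle w,v_i\rangle+\frac{7\gamma}8.$$
By (2), a successful output is $\gamma/8$-optimal. It must therefore have $\langle\hat w,v_i\rangle\ge\gamma/2$.

Let $n_0=\lfloor\gamma^2d/(16D^2)\rfloor-1$. Regard the other risks as part of the seed, and stop the algorithm if it attempts more than $n_0$ evaluations of $f_i$. By Lemma 8 and Markov's inequality, it succeeds within this budget with probability at most $1/4$. So the original algorithm evaluates $f_i$ more than $n_0$ times with probability at least $1/2$. This proves $\mathsf M=\Omega(d)$.

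Let $k'=\min\{k,n_0\}=\Omega(k)$. Whether the algorithm evaluates $f_i$ more than $k'$ times can be decided using $k'$ evaluations of $f_i$. By Lemma 8 and (H3), this event has probability at least $3/8$ when *all* risks are drawn from $\mathcal D_+$. That holds for each $i$, so the expected total number of evaluations is at least $3mk'/8$. ∎

### 4.2 Complexity Analysis

If (DC) fails, the minimal value can be changed by a bump that is invisible away from the minimizer.

**Theorem 10.** Under Assumptions 1 and 2, suppose (DC) fails. Then for every sufficiently small fixed $\epsilon$,
$$\mathsf V(d,\epsilon)=\Theta(d),\qquad \mathsf M(m,d,\epsilon)=\Theta(md).$$

*Proof.* The upper bounds are in Theorems 4 and 5.

Put $M_j=j!K_j$. The ratios $M_{j-1}/M_j$ are nonincreasing and summable. For a small $a_0>0$, the numbers $a_j=\min\{a_0,8M_{j-1}/M_j\}$, $j\ge1$, satisfy $\sum_{j\ge0}a_j\le1/4$. Only finitely many of them are truncated at $a_0$.

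Translating and normalizing the function from Fact B gives a smooth $\chi$ supported in $[-1/4,1/4]$, with
$$\chi(0)=1,\qquad |\chi^{(j)}|\le C4^{-j}j!K_j.$$
Let $v$ be uniform on the unit sphere, and set $b(w)=\pm\gamma\chi(\|w-v\|^2)$. This function vanishes near $0$.

At a point $w$ in its support and for a unit vector $e$, we have $\|w+te-v\|^2=q_0+q_1t+t^2$ with $|q_1|\le1$. The $n$-th Taylor coefficient of $t\mapsto b(w+te)$ is thus at most
$$\gamma\sum_{j\le n}C4^{-j}K_j2^j\le2C\gamma K_n$$
in absolute value. A small constant $\gamma$ therefore ensures (H1).

The point $v$ is critical, so $\min f=\pm\gamma$ and (H2) holds.

The restriction of $b$ to the first $k$ coordinates vanishes unless $\|v_{1:k}\|^2\ge3/4$. For $k=\lfloor d/12\rfloor$, Markov's inequality bounds the probability of this event by $1/9$. This proves (H3), and Lemma 9 applies. ∎

Together, Theorems 4 and 10 show that $\mathsf V(d,\epsilon)=o(d)$ for every fixed $\epsilon$ if and only if (DC) holds.

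Analytic classes contain no bumps. We use a perturbation that vanishes to high order at the origin, and hide it in a random tensor.

**Theorem 11.** Under Assumptions 1 and 2, for any $K$ and every sufficiently small fixed $\epsilon$,
$$\mathsf V(d,\epsilon)=\Omega\big(d^{1-11/\ln(1/\epsilon)}\big),\qquad \mathsf M(m,d,\epsilon)=\Omega\big(d+m\,d^{1-11/\ln(1/\epsilon)}\big).$$

*Proof.* Fix $p\ge2$. Let $v$ be uniform on the unit sphere. Let $Z$ be an independent tensor of order $p$ with independent $\mathcal N(0,1/d)$ entries. Set
$$\mathcal S=\pm v^{\otimes p}+Z,\qquad b(w)=\theta\,\frac{\mathcal S[w,\dots,w]}{(16+\|w\|^2)^p},\qquad \theta=2000^{-p},\qquad \gamma=17^{-p}\theta.$$

Define $\mathcal D_\pm$ by conditioning on the rotation-invariant event
$$\|Z\|\le2^{p+1}\sqrt p,\qquad |Z[v,\dots,v]|\le1/16.$$
This event has probability $1-o(1)$. For the first condition, use a $\frac12$-net of size at most $5^d$ in each argument, which bounds the failure probability by $2\cdot5^{pd}e^{-2pd}$. For the second, $Z[v,\dots,v]\sim\mathcal N(0,1/d)$. On the event, $\|\mathcal S\|\le4^p$.

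*(H1).* Let $w$ be real, $e$ a real unit vector, and $t$ complex with $|t|\le1$. Then
$$\big|16+\|w\|^2+2t\langle w,e\rangle+t^2\big|\ge\tfrac12(16+\|w\|^2)\ge\|w\|+1.$$
Also $|\mathcal S[w+te,\dots,w+te]|\le4^p(\|w\|+1)^p$. So $t\mapsto b(w+te)$ extends holomorphically to the unit disc, with modulus at most $4^p\theta$. Cauchy's estimates give $\|\nabla^jb\|\le4^p\theta\,j!$ for all $j$. Since $p\ge2$ and $K_j\ge1$, (H1) follows.

*(H2).* The value $f(v)=b(v)$ is within $\gamma/16$ of $\pm\gamma$. By strong convexity,
$$0\le f(v)-\min f\le\|\nabla b(v)\|^2\le16^p\theta^2\le\gamma/16.$$

*(H3).* For both signs, $\mathcal I_k$ is the same function of $v_{1:k}$ and the entries of $\mathcal S$ indexed by $[k]^p$. Before conditioning, and given $v_{1:k}$, these entries are Gaussian with mean $\pm v_{1:k}^{\otimes p}$ and covariance $I/d$. The Kullback–Leibler divergence between the two joint laws is therefore
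$$2d\,\mathbb E\|v_{1:k}\|^{2p}=2d\prod_{j=0}^{p-1}\frac{k+2j}{d+2j}\le2d\Big(\frac{k+2p}{d}\Big)^p.$$
For $k=\lfloor d^{1-1/p}/20\rfloor$ and large $d$, this is at most $2\cdot10^{-p}\le1/50$. By Pinsker's inequality, the total variation distance is at most $1/10$. Conditioning adds $o(1)$, so (H3) holds.

Finally, take the largest $p$ with $34000^{-p}\ge8(G+4LD)\epsilon$. For small $\epsilon$ we have $p\ge\ln(1/\epsilon)/11$. Lemma 9 gives the result. ∎

Theorems 7 and 11 identify the exponent $1-\Theta(1/\ln(1/\epsilon))$ for analytic losses with PL risks.

The same instances show that the cost in Lemma 2 is optimal for each $p\ge2$ and small $\delta$. With $N=T=1$ we have $\psi(s)=f(sv/L)$, and $\psi^{(p)}(0)$ reveals the sign. Estimating it therefore needs $\Omega(d^{1-1/p})$ evaluations.

## 5 Conclusions and Future Work

For convex or PL risks on a Euclidean ball, under dimension-free derivative bounds, quasianalyticity decides whether minimal risks can be estimated to every fixed accuracy from $o(d)$ evaluations. When it holds, MERO needs only a constant number of accurate gradients, however many distributions there are. When it fails, the cost at small fixed accuracy is of order one gradient per distribution.

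Both our algorithm and our lower bound for analytic losses produce exponents of the form $1-1/p$ with $p$ an integer. We do not know whether the exact exponent always has this form under (DC). Its order for analytic risks that are convex but not PL also remains open. Other questions are the joint dependence on $d$ and $\epsilon$, and whether a similar dichotomy holds on non-Euclidean domains or with one evaluation per sample.
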